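# Consensus Control of Linear Multi-Agent Systems with Non-uniform Fast-varying Communication Delays: A Graph LMI and Achievable Delay Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus of identical high-order linear agents on a directed graph with a spanning tree. The communication delays are bounded and link-dependent, and they may vary arbitrarily fast. We give a consensus condition for an explicit static gain, consisting of a scalar inequality and a linear matrix inequality whose size does not depend on the order of the agents. For stabilizable agents without exponentially unstable modes, the scalar inequality can always be met. If such agents have no undamped oscillation, every bounded delay range can be tolerated. Otherwise, let $\omega$ be their highest undamped frequency. On reciprocal networks, which include acyclic graphs and undirected graphs with symmetric delays, every delay range of width less than $2\arctan(\pi/2)/\omega$ can be tolerated. For each single-input agent model, this constant is the best possible over that class of networks.

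## I. Introduction

Vehicle formations, sensor networks and networks of oscillators all require agents to agree using information from their neighbors. This information arrives late. Queuing and retransmission make the delay differ from link to link and change abruptly. A designer therefore needs to know how much delay uncertainty a protocol can be made to tolerate.

Bhusal and Subbarao [1] treat general linear agents with non-uniform time-varying delays under a static relative-state protocol. Their main theorem is a Lyapunov–Krasovskii test for a given gain, and it assumes delay derivatives below one. For $N$ agents of order $n$ and $r$ delays, it is a linear matrix inequality (LMI) of size $(2r+2)(N-1)n$. The test does not say when a suitable gain exists. It also needs a correction, as Section V shows. Later sufficient conditions for heterogeneous time-varying delays, under other protocols, appear in [2, 3].

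Explicit bounds are known in more special settings. For single integrators on undirected graphs, Ref. [4] gives exact bounds for constant delays and for a uniform time-varying delay, and a sufficient bound for non-uniform time-varying delays. The work closest to ours concerns low-gain protocols for agents without exponentially unstable modes. Ref. [5] treats an unknown uniform constant delay. Ref. [6] treats non-uniform constant input delays bounded by $\bar\tau$, using a dynamic protocol, under the condition $\omega\bar\tau<\pi/2$. Ref. [7] allows known constant delays of any size, and it allows unknown time-varying delays when all open-loop eigenvalues are zero. For a single plant, limits on the achievable delay margin are studied in [8, 9].

We are not aware of a sharp bound for oscillatory agents with unknown time-varying delays. This paper keeps the protocol of [1], removes the restriction on the delay derivatives, and constructs the gain. It makes three contributions.

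1. For every graph with a spanning tree, we give a consensus condition made of an LMI of size $N-1+r$ and a scalar inequality. For stabilizable agents without exponentially unstable modes, the LMI alone guarantees that a gain exists.
2. For such agents on reciprocal networks (Definition 3.2), a gain exists whenever the width $\Delta$ of the delay range satisfies
$$\omega\Delta<2\arctan(\pi/2)\approx2.008 .$$
For single-input agents, no network admits a gain once $\omega\Delta\ge2\pi/3\approx2.094$, and the constant $2\arctan(\pi/2)$ is optimal over reciprocal networks. Already for two such agents, the usual quadratic Lyapunov–Krasovskii tests for fast-varying delays cannot reach $\omega\Delta=\pi/2$ with any gain (Remark 4.6).
3. For the agents of item 2 with $\omega>0$, on a ring of $N$ nodes with direction-dependent delays, the largest tolerable width is asymptotic to $2\pi/(N\omega)$.

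The main new tool is an integral inequality for band-limited signals, Lemma 2.4.

Section II collects the preliminaries and states the problem. Section III describes the protocol. Section IV contains the main results, Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\otimes$ for the Kronecker product, $\mathbf 1$ for a vector of ones, $\mathbf e_i$ for the $i$th unit vector, and $\mathrm i$ for the imaginary unit. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\hat y(\nu)$ is the unitary Fourier transform of $y$. The space $\mathcal H^1$ consists of the $L^2$ functions with derivative in $L^2$. The space $\mathcal B_\Omega$ consists of the real functions in $L^2(\mathbb R)$ whose transform vanishes outside $[-\Omega,\Omega]$. Throughout,
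$$\varphi=\arctan(\pi/2).$$
Thus $1<\varphi<1.005$, $\ 0.5<\cos\varphi<0.538$ and $(\sin\varphi)/\pi=(\cos\varphi)/2$.

### B. Preliminaries

The graph has nodes $1,\dots,N$, with $N\ge2$. The weight $a_{ij}$ is positive if agent $i$ receives information from agent $j\neq i$, and zero otherwise. The Laplacian $L$ is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

**Assumption 2.1.** The graph has a directed spanning tree.

**Remark 2.2.** Under this assumption, zero is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts [10].

We use two lemmas on time-varying shifts. In both, $h>0$, the function $\delta:\mathbb R\to[-h,h]$ is measurable, and $y^\delta(t)=y(t+\delta(t))$. Their proofs are in the Appendix. The first lemma is standard, and its part (b) follows an argument of Duffin and Eachus [11].

**Lemma 2.3.**

(a) If $y\in\mathcal H^1(\mathbb R)$ takes values in a Euclidean space, then $\|y^\delta\|\le2\|(1+h|\nu|)\hat y\|$.

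(b) If $y\in\mathcal B_\Omega$, then $\|y^\delta-y\|\le(e^{\Omega h}-1)\|y\|$.

**Lemma 2.4.** If $y\in\mathcal B_\Omega$ and $\Omega h\le\varphi$, then
$$\int_{\mathbb R}y(t)\,y(t+\delta(t))\,dt\ \ge\ \frac1{150}\Big(1-\frac{\Omega^2h^2}{\varphi^2}\Big)^2\|y\|^2. \tag{1}$$

The number $\varphi$ comes from the signal $y=\cos t$ with the shift $\delta=h\operatorname{sgn}\sin2t$. The mean of $yy^\delta$ is then $\frac12\cos h-\frac1\pi\sin h$, which vanishes at $h=\varphi$.

### C. Problem Formulation

The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i=1,\dots,N. \tag{2}$$

**Assumption 2.5.** The pair $(A,B)$ is stabilizable.

Let $\omega$ be the largest modulus of an eigenvalue of $A$ on the imaginary axis, with $\omega=0$ if there is none. We call $A$ *at most weakly unstable* if its eigenvalues lie in the closed left half-plane. Jordan blocks on the imaginary axis are allowed.

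**Lemma 2.6** ([12]). Under Assumption 2.5, for each $\varepsilon>0$ the equation
$$A^{\mathsf T}P+PA-PBB^{\mathsf T}P+\varepsilon I=0 \tag{3}$$
has a unique solution $P_\varepsilon>0$, and $A-BB^{\mathsf T}P_\varepsilon$ is Hurwitz. If $A$ is at most weakly unstable, then $P_\varepsilon\to0$ as $\varepsilon\to0$.

The problem is to find one gain that gives consensus for all delays within prescribed bounds, and to determine how large those bounds can be.

## III. Distributed Control Protocol

**Definition 3.1.** The agents reach *consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all continuous initial functions.

We use the protocol of [1], with the sign convention of the error system of that paper:
$$u_i(t)=-K\sum_ja_{ij}\big[x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t))\big]. \tag{4}$$
The delays are nonnegative, bounded and measurable. The agents do not know their values.

The edges are partitioned into *channels* $k=1,\dots,r$, and channel $k$ has its own delay $\tau_k(t)$. There are two kinds.

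- A *one-way* channel is a single edge from $j$ to $i$. We set $c_k=\mathbf e_i-\mathbf e_j$ and $b_k=a_{ij}\mathbf e_i$.
- A *two-way* channel is a pair of opposite edges with $\tau_{ij}=\tau_{ji}$. We set $c_k=\mathbf e_i-\mathbf e_j$ and $b_k=a_{ij}\mathbf e_i-a_{ji}\mathbf e_j$.

A *network* is a graph together with such a partition. In [1], every channel is one-way. With $L_k=b_kc_k^{\mathsf T}$ we have $L=\sum_kL_k$, and $x=\operatorname{col}(x_1,\dots,x_N)$ satisfies
$$\dot x(t)=(I\otimes A)x(t)-\sum_{k=1}^r(L_k\otimes BK)\,x(t-\tau_k(t)). \tag{5}$$
Solutions are absolutely continuous for $t\ge0$. They exist and are unique by Picard iteration and Gronwall's inequality.

**Definition 3.2.** A network is *reciprocal* if every channel inside a strongly connected component is two-way and has $a_{ij}=a_{ji}$.

Examples are acyclic graphs with arbitrary delays, undirected graphs with symmetric delays, and such undirected groups driven by a leader.

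**Definition 3.3.** Fix a minimum delay $\underline\tau\ge0$. The *achievable delay margin* $\Delta^*$ is the supremum of the $\Delta$ for which one gain $K$ gives consensus for all measurable delays $\tau_k(t)\in[\underline\tau,\underline\tau+\Delta]$.

For $\underline\tau=0$, this is the supremum of the tolerable delay bounds. All our estimates of $\Delta^*$ hold for every $\underline\tau$.

## IV. Main Results

We first pass to the consensus error, in the coordinates of [1]. Let
$$U=\begin{bmatrix}\mathbf 1&-I_{N-1}\end{bmatrix},\qquad W=\begin{bmatrix}0\\-I_{N-1}\end{bmatrix},\qquad \bar L_k=UL_kW,$$
$$E=U\begin{bmatrix}b_1&\cdots&b_r\end{bmatrix},\qquad C=\begin{bmatrix}c_1&\cdots&c_r\end{bmatrix}^{\mathsf T}W.$$

**Lemma 4.1.** The error $z=(U\otimes I)x$ satisfies
$$\dot z(t)=(I\otimes A)z(t)-\sum_{k=1}^r(\bar L_k\otimes BK)\,z(t-\tau_k(t)), \tag{6}$$
and consensus is equivalent to $z(t)\to0$. The $k$th row of $CU$ is $c_k^{\mathsf T}$. Under Assumption 2.1, the matrix $-EC$ is Hurwitz.

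*Proof.* See the Appendix. $\square$

Choose a nominal delay $\tau_0\ge0$, radii $h_k>0$ and a frequency $\Omega>\omega$. Put $h=\max_kh_k$ and
$$\rho_k=e^{\Omega h_k}-1,\qquad\gamma_k=\frac1{150}\Big(1-\frac{\Omega^2h_k^2}{\varphi^2}\Big)^2,\qquad R=\operatorname{diag}(\rho_k),\qquad\Gamma=\operatorname{diag}(\gamma_k).$$

**Theorem 4.2.** Let Assumptions 2.1 and 2.5 hold. Suppose there are $H=H^{\mathsf T}>0$, $S=\operatorname{diag}(s_k)>0$ and $\Lambda=\operatorname{diag}(\alpha_k)\ge0$, with $\alpha_k=0$ whenever $\Omega h_k>\varphi$, such that
$$\Pi=\begin{bmatrix}C^{\mathsf T}\big(2\Lambda\Gamma+S(I-R^2)\big)C&HE-C^{\mathsf T}(\Lambda+S)\\ *&S\end{bmatrix}>0. \tag{7}$$
Take $\eta>0$ with $\Pi\ge\operatorname{diag}(2\eta H,0)$. For $\varepsilon>0$, put $F=B^{\mathsf T}P_\varepsilon$ and
$$M=\max\Big\{1,\ \frac{2(1+h\Omega)}{\eta}\sum_k\big|H^{1/2}\bar L_kH^{-1/2}\big|\Big\},$$
$$\beta=\sup_{|\nu|\ge\Omega}(1+h|\nu|)\big|F(\mathrm i\nu I-A)^{-1}B\big|+\sup_{\nu\in\mathbb R}(1+h|\nu|)\Big|\int_0^{\tau_0}Fe^{As}Be^{-\mathrm i\nu s}ds\Big|.$$
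If
$$7M^2\beta<1, \tag{8}$$
then the gain $K=\eta^{-1}Fe^{A\tau_0}$ gives consensus for all measurable delays $\tau_k(t)\ge0$ with $|\tau_k(t)-\tau_0|\le h_k$. The error decays exponentially, uniformly over these delays.

If $A$ is at most weakly unstable, then (8) holds for all sufficiently small $\varepsilon$.

The gain has the truncated predictor form of [7]. The proof splits the frequency axis as is done for constant delays in [5, 6], and it uses multipliers and a homotopy in the manner of [13].

*Proof.* For signals with values in $\mathbb R^{N-1}\otimes\mathbb R^m$, we weight the $L^2$ norm and inner product by $H\otimes I$. This does not change the norm of an operator of the form $I\otimes G$. Extend the delays by $\tau_k=\tau_0$ for $t<0$, and put $\delta_k=\tau_0-\tau_k$. Define
$$\mathcal Dy=\eta^{-1}\sum_k(\bar L_k\otimes I)\,y^{\delta_k}.$$
Lemma 2.3(a) gives
$$\|\mathcal Dy\|\le\frac{M}{1+h\Omega}\,\|(1+h|\nu|)\hat y\|. \tag{9}$$

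*Step 1: positivity on band-limited signals.* For $y\in\mathbb R^{N-1}$, $w\in\mathbb R^r$ and $g=Cy$, the quadratic form of $\Pi$ at $\operatorname{col}(y,w)$ equals
$$2y^{\mathsf T}HEw-2\sum_k\alpha_kg_k(w_k-\gamma_kg_k)-\sum_ks_k\big[\rho_k^2g_k^2-(w_k-g_k)^2\big]. \tag{10}$$
Now let $y(t)$ have entries in $\mathcal B_\Omega$, and take $w_k=g_k^{\delta_k}$. Then $Ew=\sum_k\bar L_ky^{\delta_k}$. By Lemmas 2.4 and 2.3(b), both sums in (10) have nonnegative integrals. Since (10) is at least $2\eta y^{\mathsf T}Hy$, we obtain $\int y^{\mathsf T}HEw\ge\eta\int y^{\mathsf T}Hy$. Applying this to each of the $m$ input coordinates gives
$$\langle y,\mathcal Dy\rangle\ge\|y\|^2\qquad\text{whenever } y\text{ has entries in }\mathcal B_\Omega. \tag{11}$$

*Step 2: an auxiliary loop.* Let $v\in L^2(0,\infty)$, extended by zero to $t<0$. Let $\zeta$ vanish for $t\le0$ and solve
$$\dot\zeta=(I\otimes(A-BF))\zeta+(I\otimes B)v.$$
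Put
$$y=(I\otimes F)\zeta,\qquad u=v-y,\qquad D(t)=\sum_k(\bar L_k\otimes K)\,\zeta(t-\tau_k(t)).$$
The map $v\mapsto\zeta$ is bounded into $\mathcal H^1(\mathbb R)$, because $A-BF$ is Hurwitz. By Lemma 2.3(a), $Tv=y-D$ therefore defines a bounded operator on $L^2(0,\infty)$.

We have $\dot\zeta=(I\otimes A)\zeta+(I\otimes B)u$. Integrating the derivative of $\zeta^{\mathsf T}(H\otimes P_\varepsilon)\zeta$ over $\mathbb R$ and using (3), we get
$$\|y\|^2+2\langle y,u\rangle\ge0. \tag{12}$$

Write $y=y_L+y_H$, where $\hat y_L$ is the restriction of $\hat y$ to $[-\Omega,\Omega]$. Variation of constants gives
$$(I\otimes Fe^{A\tau_0})\,\zeta(t-\tau_0)=y_L(t)+\tilde y(t),\qquad \tilde y(t)=y_H(t)-\int_0^{\tau_0}(I\otimes Fe^{As}B)\,u(t-s)\,ds.$$
Hence $D=\mathcal Dy_L+\mathcal D\tilde y$. For $|\nu|>\Omega$ we have $\hat y=(I\otimes F(\mathrm i\nu I-A)^{-1}B)\hat u$. The definition of $\beta$ and (9) now yield
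$$\|y_H\|\le\beta\|u\|,\qquad\|\mathcal D\tilde y\|\le M\beta\|u\|,\qquad\|\mathcal Dy_L\|\le M\|y\|.$$
Expand $\langle y,D\rangle=\langle y_L,\mathcal Dy_L\rangle+\langle y_H,\mathcal Dy_L\rangle+\langle y,\mathcal D\tilde y\rangle$. Using (11) and $\|y_L\|^2\ge\|y\|^2-\beta\|u\|\|y\|$, we find
$$\langle y,D\rangle\ge\|y\|^2-3M\beta\|u\|\|y\|,\qquad\|D\|\le M\|y\|+M\beta\|u\|. \tag{13}$$

*Step 3: invertibility of $I-T$.* Let $\theta\in[0,1]$ and $f=(I-\theta T)v$. Then $u=f-(1-\theta)y-\theta D$. By (12) and (13),
$$-\tfrac12\|y\|^2\le\langle y,u\rangle\le-\|y\|^2+3M\beta\|u\|\|y\|+\|f\|\|y\|.$$
Thus $\|y\|\le6M\beta\|u\|+2\|f\|$, and
$$\|u\|\le M\|y\|+M\beta\|u\|+\|f\|\le7M^2\beta\|u\|+(2M+1)\|f\|.$$
By (8), $\|v\|\le c\|(I-\theta T)v\|$, where $c$ depends neither on $\theta$ nor on the delays. The operator $I-\theta T$ is invertible at $\theta=0$. Whenever it is invertible, its inverse has norm at most $c$, so a Neumann series extends invertibility by a fixed step in $\theta$. Hence $I-T$ is invertible, with inverse of norm at most $c$.

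*Step 4: decay.* Let $\psi$ be an initial function for (6) on $[-\bar\tau,0]$, where $\bar\tau=\tau_0+h$. Let $z^0$ continue $\psi$ according to $\dot z^0=(I\otimes(A-BF))z^0$. For $t\ge0$, define $y^0$ and $D^0$ from $z^0$ as $y$ and $D$ were defined from $\zeta$. Take $v=(I-T)^{-1}(y^0-D^0)$. Then $u=y^0-D^0-D$, so $z=z^0+\zeta$ is the solution of (6). It follows that
$$\|z\|_{\mathcal H^1(0,\infty)}\le c_1\sup|\psi|,$$
with $c_1$ independent of the delays.

The Sobolev inequality on the intervals $[j\bar\tau,(j+1)\bar\tau]$ gives
$$\sum_{j\ge0}\ \sup_{[j\bar\tau,(j+1)\bar\tau]}|z|^2\le c_2\sup|\psi|^2 .$$
So $|z|\le\sqrt{c_2}\sup|\psi|$ for $t\geq0$, and $|z|\le\frac12\sup|\psi|$ on one of the first $\lceil4c_2\rceil$ intervals. The class of delays is invariant under time shifts. Restarting at the end of that interval and iterating proves uniform exponential decay. Lemma 4.1 gives consensus.

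Finally, $\beta\le c_3|P_\varepsilon|$ with $c_3$ independent of $\varepsilon$. For the first supremum this follows from $\Omega>\omega$, and for the second from an integration by parts. Since $M$ does not depend on $\varepsilon$, Lemma 2.6 proves the last assertion. $\square$

The next theorem solves (7) explicitly and compares the outcome with upper bounds that hold for every gain.

**Theorem 4.3.** Let Assumptions 2.1 and 2.5 hold, and let $A$ be at most weakly unstable. If $\omega=0$, then $\Delta^*=\infty$. If $\omega>0$, the following hold.

(a) Let $H_0>0$ solve $H_0EC+(EC)^{\mathsf T}H_0=2I$. On every network,
$$2\ln\Big(1+\frac1{|H_0E|\,|C|}\Big)\le\omega\Delta^*\le\pi .$$
If $m=1$, then $\omega\Delta^*\le2\pi/3$.

(b) On every reciprocal network, $\omega\Delta^*\ge2\arctan(\pi/2)$.

(c) Let $m=1$. Consider a sequence of reciprocal networks along which the ratio of the smallest to the largest nonzero eigenvalue of $L$ tends to zero. Then $\omega\Delta^*\to2\arctan(\pi/2)$.

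(d) On the bidirectional ring with $N\ge3$ nodes, unit weights and $2N$ one-way channels,
$$2\ln\big(1+\sin(\pi/N)\big)\le\omega\Delta^*\le2\pi/N.$$

*Proof.* For the lower bounds, take $h_k=\Delta/2$ and $\tau_0=\underline\tau+\Delta/2$, and write $\rho$ and $\gamma$ for the common values of $\rho_k$ and $\gamma_k$. By Theorem 4.2, it suffices to make (10) positive definite for some $\Omega>\omega$. Put $d=w-g$.

*Lower bound in (a), and the case $\omega=0$.* Take $H=H_0$, $\Lambda=0$ and $S=sI$ with $s=|H_0E|^2$. Then (10) is at least
$$\big(|y|-\sqrt s\,|d|\big)^2+\big(1-s\rho^2|C|^2\big)|y|^2 .$$
This is positive definite when $\rho\,|H_0E|\,|C|<1$. Taking $\Omega$ close to $\omega$ proves both claims.

*Proof of (b).* Let $\omega\Delta<2\varphi$, and choose $\Omega>\omega$ with $\Omega\Delta<2\varphi$. Then $\gamma>0$. Order the strongly connected components $V_0,V_1,\dots$ so that edges between components go from lower to higher index. By Assumption 2.1, each component other than $V_0$ has an incoming one-way channel.

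Let $X=\{x\in\mathbb R^N:\sum_{i\in V_0}x_i=0\}$. The matrix $U$ maps $X$ bijectively onto $\mathbb R^{N-1}$, and reciprocity implies that every $b_k$ lies in $X$. For $\mu>0$, define $H$ by
$$(Ux)^{\mathsf T}H(Ux')=\sum_j\mu^j\sum_{i\in V_j}x_ix_i',\qquad x,x'\in X.$$
If channel $k$ has weight $a_k$ and ends in $V_j$, written $k\to V_j$, take $\alpha_k=\mu^ja_k$ and $s_k=\alpha_k\gamma/\rho^2$.

Write $y=Ux$ with $x\in X$, so that $g_k=c_k^{\mathsf T}x$. For a two-way channel, $b_k^{\mathsf T}x=a_kg_k$. For a one-way channel starting at the node $o(k)$, we have $b_k^{\mathsf T}x=a_k(g_k+x_{o(k)})$. Hence (10) equals $\sum_j\mu^jq_j$, where
$$q_j=\gamma\sum_{k\to V_j}a_k\big[g_k^2+\rho^{-2}(w_k-g_k)^2\big]+2\sum_{\substack{k\to V_j\\ \text{one-way}}}a_kx_{o(k)}w_k .$$

Let block $j$ consist of the variables $x_i$ with $i\in V_j$ and $w_k$ with $k\to V_j$. The form $q_j$ involves only blocks $0,\dots,j$. When the earlier blocks vanish, it is positive definite in block $j$. Indeed, its second sum is then zero, and $q_j=0$ forces $w_k=g_k=0$ for all $k\to V_j$. So $x$ is constant on $V_j$. This constant is zero, because of an incoming channel if $j>0$ and because $x\in X$ if $j=0$.

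Rescale the variables of block $j$ by $\mu^{-j/2}$. As $\mu\to0$, the form $\sum_j\mu^jq_j$ converges to the direct sum of these positive definite forms. Thus (7) holds for small $\mu$.

*Proof of (d).* Let $\sigma=\sin(\pi/N)$. Write $y=Ux$ with $\mathbf 1^{\mathsf T}x=0$, and define $H$ by $y^{\mathsf T}Hy=|x|^2$. The smallest nonzero eigenvalue of $L$ is $4\sigma^2$, so $|g|^2=2x^{\mathsf T}Lx\ge8\sigma^2|x|^2$. Each node receives two channels, and therefore
$$2y^{\mathsf T}HEw\ge2x^{\mathsf T}Lx-2\sqrt2\,|x||d|\ge|g|^2-|g||d|/\sigma .$$
With $\Lambda=0$ and $S=I/(2\sigma^2)$, the form (10) is at least
$$\tfrac12\big(|g|-|d|/\sigma\big)^2+\tfrac12\big(1-\rho^2/\sigma^2\big)|g|^2.$$
This is positive definite if $\rho<\sigma$, which gives the lower bound.

For the upper bound, let $Av=\mathrm i\omega v$ with $v\ne0$, and let $\kappa=2\pi/N$. Let agent $j$ hear agent $j-1$ with delay $\underline\tau$, and agent $j+1$ with delay $\underline\tau+\kappa/\omega$. Since $(1-e^{\mathrm i\kappa})e^{-\mathrm i\kappa}+(1-e^{-\mathrm i\kappa})=0$, the wave $x_j(t)=\operatorname{Re}(ve^{\mathrm i(\omega t+\kappa j)})$ makes every input (4) vanish. It solves (5) for every $K$, and it does not reach consensus.

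In the rest of the proof, time is scaled so that $\omega=1$, and all channels are given the same delay $\tau(t)$.

*Upper bounds in (a).* We now have $u_i(t)=G_i(t-\tau(t)+\underline\tau)$, where $G_i$ is a continuous function determined by the solution. Let $\ell^*A=\mathrm i\ell^*$ with $\ell\ne0$, and put $\chi_i(t)=e^{-\mathrm it}\ell^*x_i(t)$. Then $\dot\chi_i=e^{-\mathrm it}\ell^*Bu_i$.

Let $\tau$ be $2\pi$-periodic, equal to $\underline\tau$ on $[0,\pi)$ and to $\underline\tau+\pi$ on $[\pi,2\pi)$. In each period, the input on the second half repeats the input on the first half. So $\chi_i(2\pi j)=\chi_i(0)$ for every $j$. Consensus fails when $\chi_1(0)\ne\chi_2(0)$, which gives $\Delta^*\le\pi$.

If $m=1$, normalize $\ell$ so that $\ell^*B$ is real. Then $\operatorname{Re}\dot\chi_i=\ell^*B\,u_i\cos t$. Let $\tau$ be $\pi$-periodic, equal to $\underline\tau$ on $[0,\pi/2]$, and given on $(\pi/2,\pi)$ by
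$$\tau(t)=\underline\tau+t-s(t),\qquad s(t)=\arcsin(1-\sin t).$$
Since $\sin(\pi-t)+\sin s=1$, concavity of the sine gives $(\pi-t)+s\ge\pi/3$. Hence $0\le t-s\le2\pi/3$. Also $\cos s\,ds=-\cos t\,dt$, so
$$\int_{\pi/2}^{\pi}G_i(s(t))\cos t\,dt=-\int_0^{\pi/2}G_i(s)\cos s\,ds .$$
The same cancellation occurs in every period. Thus $\operatorname{Re}\chi_i(\pi j)=\operatorname{Re}\chi_i(0)$ for every $j$, and $\Delta^*\le2\pi/3$.

*Proof of (c).* The Laplacian of a reciprocal network is block triangular with symmetric diagonal blocks, so its eigenvalues are real. Fix $\Delta>2\varphi$. In view of (b), it suffices to show that no gain works if $L$ has eigenvalues $0<\lambda<\lambda'$ with $\lambda/\lambda'$ below a threshold that does not depend on the network.

Suppose that $K$ works. Restricting (5) to an eigenvector of $L$ shows that, for every admissible delay, all solutions of
$$\dot\xi(t)=A\xi(t)-\lambda BK\,\xi(t-\tau(t)) \tag{14}$$
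tend to zero. The same holds with $\lambda'$ in place of $\lambda$.

We first bound the gain. We claim that $|\lambda'K(\mathrm i\nu I-A)^{-1}B|<1$ for all $\nu\ge\pi$. Otherwise this modulus equals one at some $\nu\ge\pi$, because it tends to zero at infinity. Since $\nu\Delta>2\pi$, some admissible constant delay $\tau$ gives $\lambda'K(\mathrm i\nu I-A)^{-1}Be^{-\mathrm i\nu\tau}=-1$. Then $\operatorname{Re}\big((\mathrm i\nu I-A)^{-1}Be^{\mathrm i\nu t}\big)$ is a nonzero periodic solution, which is a contradiction. The vectors $(\mathrm i\nu I-A)^{-1}B$ with $\nu\ge\pi$ span the complexification of the controllable subspace $\mathcal R$. Hence
$$|\lambda Kp|\le c_0\,(\lambda/\lambda')\,|p|\qquad(p\in\mathcal R), \tag{15}$$
where $c_0$ depends only on $(A,B)$.

We next construct a periodic solution of (14). Define $w(s)=\cos(|s|+\varphi)$ on $[-\pi/2,\pi/2)$, and extend it by $w(s+\pi)=-w(s)$. Its first harmonic vanishes, because
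$$\int_{-\pi/2}^{\pi/2}w(s)e^{-\mathrm is}ds=\frac\pi2\cos\varphi-\sin\varphi=0.$$
So $w$ contains only odd harmonics $l$ with $|l|\ge3$, and for these $\mathrm ilI-A$ is invertible. Put $\tau_0=\underline\tau+\Delta/2$. Solving harmonic by harmonic, we obtain a Lipschitz solution $p$ of
$$\dot p=Ap-Bw(t-\tau_0)$$
that takes values in $\mathcal R$ and contains only these harmonics. It depends neither on $K$ nor on the network.

Let $Av=\mathrm iv$ with $v\neq0$. We have $Kv\ne0$, since otherwise $\operatorname{Re}(ve^{\mathrm it})$ would solve (14). Normalize $v$ by $\lambda Kv=1$, and set
$$\xi(t)=\operatorname{Re}(ve^{\mathrm it})+p(t),\qquad Y(t)=\lambda K\xi(t)=\cos t+\lambda Kp(t).$$
Choose $0<\varsigma\le\Delta/2-\varphi$ such that $J=[\varphi-\varsigma,\varphi+\pi/2+\varsigma]\subset(0,\pi)$, and let $c_J=\min_J\sin>0$. By (15), if $\lambda/\lambda'$ is small, then $\lambda Kp$ has supremum norm below $c_J\varsigma$ and Lipschitz constant below $c_J$. In that case $Y$ is strictly decreasing on $J$, and
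$$Y(s+\varphi+\varsigma)<w(s)<Y(s+\varphi-\varsigma)\qquad(0\le s<\pi/2).$$
So there is a unique $\delta(s)\in(\varphi-\varsigma,\varphi+\varsigma)$ with $Y(s+\delta(s))=w(s)$, and it depends continuously on $s$. The same argument on $-J$ treats $-\pi/2\le s<0$.

Both $Y$ and $w$ change sign under a shift by $\pi$, so $\delta$ extends $\pi$-periodically. The delay $\tau(t)=\tau_0-\delta(t-\tau_0)$ is admissible and piecewise continuous, and it satisfies $\lambda K\xi(t-\tau(t))=w(t-\tau_0)$. Thus $\xi$ is a periodic solution of (14). It is nonzero because its first harmonic is nonzero. This contradiction proves (c). $\square$

Long undirected paths with symmetric delays satisfy the hypothesis of (c). This gives an exact threshold.

**Corollary 4.4.** Let $(A,B)$ be a stabilizable single-input pair, with $A$ at most weakly unstable, and let the delays range over $[\underline\tau,\underline\tau+\Delta]$. If $\omega\Delta<2\arctan(\pi/2)$, then every reciprocal network with a spanning tree admits a gain that gives consensus for all measurable delays in this range. If $\omega\Delta>2\arctan(\pi/2)$, then some such network admits none.

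**Remark 4.5.** In [1], consensus means convergence to a common constant. This is possible only if $e^{At}$ converges as $t\to\infty$, because $x_1=\dots=x_N=e^{At}x_0$ solves (5). Such a matrix $A$ is at most weakly unstable and has $\omega=0$. Under the gain of Theorem 4.2 the inputs decay exponentially, so the states converge by variation of constants. Hence, whenever consensus in the sense of [1] is possible for the agents, it can be achieved on every graph with a spanning tree, for any delay bounds and without derivative bounds.

**Remark 4.6.** Theorem 4.3(b) cannot be obtained from the usual quadratic criteria for fast-varying delays. Consider a leader and one follower, with $m=1$ and $\omega=1$. The error obeys $\dot z=Az+Bu$ with $u=-Kz(t-\tau(t))$. Let $V$ be a time-invariant quadratic functional of the history $z_t$ that does not depend on the delay. Suppose its derivative has the form
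$$Q(z_t)+2\ell(z_t)u+\varrho u^2,$$
where $Q$ is quadratic, $\ell$ is linear and $\varrho\ge0$. The criteria in question make this expression negative for all nonzero smooth histories and all admissible values of $\tau$.

Evaluate it on the history at time $t$ of a free oscillation $\operatorname{Re}(ve^{\mathrm it})$. There $Q$ is the derivative of $V$ along the oscillation, so $Q=\operatorname{Re}(ce^{2\mathrm it})$. Likewise $\ell=\operatorname{Re}(ae^{\mathrm it})$ and $u=\operatorname{Re}(be^{\mathrm i(t-\tau)})$, for some $a,b,c\in\mathbb C$. Negativity for all $t$ requires
$$|c+abe^{-\mathrm i\tau}|<-\operatorname{Re}(\bar abe^{-\mathrm i\tau}).$$
Adding this inequality for two delays that differ by $\pi/2$ gives $\sqrt2|ab|<\sqrt2|ab|$, which is impossible. These criteria are therefore confined to $\omega\Delta<\pi/2$, whatever the gain.

## V. Illustrative Examples

All values below are obtained analytically.

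**Example 1.** The example of [1] has
$$A=\begin{bmatrix}-2&2\\-1&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad L=\begin{bmatrix}0&0&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$
For one fixed gain, Ref. [1] reports the delay bounds $0.29$, $0.18$ and $0.18$, under the derivative bounds $0.7$, $0.8$ and $0.9$. The eigenvalues of $A$ are $0$ and $-1$. By Theorem 4.3 and Remark 4.5, any three delay bounds can be accommodated by retuning the gain, and no derivative bound is needed.

**Example 2.** Consider $100$ oscillators $\ddot q_i+q_i=u_i$ on a ring with unit weights. If the two directions of each link share a delay, then $2.007<\Delta^*<2.095$. If their delays may differ, then $0.0618<\Delta^*<0.0629$. Direction dependence thus reduces the achievable margin by a factor of more than $30$.

**Example 3.** This example shows that the LMI of [1], as stated there, does not imply consensus. Take the complete graph on three nodes, with unit weights and six one-way channels. Let
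$$A=-a,\qquad B=K=1,\qquad a+\mathrm i\nu=2\sqrt3\,e^{\mathrm i\pi/12}.$$
Then $a>3$. Let agent $j$ hear agent $j+1$ with the constant delay $3\pi/(4\nu)$, and agent $j-1$ with the constant delay $13\pi/(12\nu)$. We have
$$a+\mathrm i\nu+(1-e^{2\pi\mathrm i/3})e^{-3\pi\mathrm i/4}+(1-e^{-2\pi\mathrm i/3})e^{-13\pi\mathrm i/12}=0.$$
So $x_j=\cos(\nu t+2\pi j/3)$ solves (5), and consensus fails.

In the notation of [1], take $\mu_k=0$, a common bound $\bar\tau_k=\bar\tau$ that covers both delays, and $P=1$, $Q_k=a/6$, $R_k=\epsilon$, $S_{kj}=s$. By a Schur complement, the LMI of [1] is equivalent to negative definiteness, in $(z,v_k,\bar v_k)$, of
$$\begin{aligned}&-a|z|^2-2z^{\mathsf T}\sum_k\bar L_kv_k-\frac a6\sum_k|v_k|^2-s\sum_{k<j}|v_k-v_j|^2\\&+\epsilon\Big(6\bar\tau^2\Big|az+\sum_k\bar L_kv_k\Big|^2-\sum_k|z-v_k|^2\Big)-\epsilon\sum_k|v_k-\bar v_k|^2 .\end{aligned}$$
Here $\sum_k\bar L_k=3I$. When all $v_k$ equal $v$, the first line is $-a|z|^2-6z^{\mathsf T}v-a|v|^2$, which is negative definite. By Finsler's lemma, the first line is negative definite in $(z,v_k)$ for large $s$. The whole form is then negative definite for small $\epsilon>0$, so the LMI is feasible.

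The discrepancy arises where the proof in [1] replaces the bounds $\bar\tau_k,\bar\tau_j$ by the delays $\tau_k(t),\tau_j(t)$ in the terms containing $S_{kj}$. Our results do not use that theorem.

## VI. Conclusion

We gave a consensus condition for an explicit static gain under non-uniform delays that may vary arbitrarily fast. For stabilizable agents without exponentially unstable modes, it reduces to an LMI in the network data, the delay bounds and one frequency. For single-input agents of this kind, it attains the optimal threshold $2\arctan(\pi/2)/\omega$ over reciprocal networks, and it is within $5\%$ of the margin of each such network.

The results have some limitations. The gain is of low-gain type, so convergence may be slow. The upper bounds in Theorem 4.3(a) and (c) use delays with jumps, and the margin may be larger when the delay derivatives are bounded. We have not settled the boundary case $\omega\Delta=2\arctan(\pi/2)$, the optimal constant for a given multi-input agent, or the exact margin of a general directed network.

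## Appendix

### Proof of Lemma 2.3

(a) By the Cauchy–Schwarz inequality, $|y^\delta(t)-y(t)|^2\le h\int_{t-h}^{t+h}|y'|^2$. Integrating in $t$, we get
$$\|y^\delta\|\le\|y\|+\sqrt2\,h\|y'\|\le\sqrt3\,\big(\|y\|^2+h^2\|y'\|^2\big)^{1/2}\le2\|(1+h|\nu|)\hat y\|.$$

(b) The function $y$ is entire, so $y^\delta-y=\sum_{l\ge1}\delta^ly^{(l)}/l!$. Now use $\|y^{(l)}\|\le\Omega^l\|y\|$. $\square$

### Proof of Lemma 2.4

Rescale time so that $h=\varphi$, and hence $\Omega\le1$. Assume $y\neq0$, and put $q=y+y''$. Since $\hat q=(1-\nu^2)\hat y$, it suffices to prove that
$$\langle y,y^\delta\rangle\ge\|q\|^2/150 .$$
We separate the even and odd parts of the shift, a device familiar from Kadec's $1/4$ theorem [14]. Set
$$y_e(t)=\frac{y(t+\varphi)+y(t-\varphi)}2,\qquad y_o(t)=\frac{y(t+\varphi)-y(t-\varphi)}{2\sin\varphi}.$$
Then $\hat y_e=\cos(\nu\varphi)\,\hat y$ and $\hat y_o=\mathrm i\sigma\hat y$, where $\sigma(\nu)=\sin(\nu\varphi)/\sin\varphi$.

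*Step 1: reduction to the extreme shifts.* We show that, for every $t$,
$$y(t)y^\delta(t)\ge\min_\pm y(t)y(t\pm\varphi)-\frac\varphi6\int_{t-\varphi}^{t+\varphi}q^2 . \tag{16}$$
This is trivial if $y(t)=0$. By a translation and a change of sign, we may assume that $t=0$ and $y(0)>0$. Let $a$ minimize $y$ on $[-\varphi,\varphi]$. If $a=\pm\varphi$, there is nothing to prove. Otherwise $y'(a)=0$, and after a reflection we may assume $0\le a<\varphi$. Put $b=\varphi-a$. Solving $y''+y=q$ from the point $a$ gives
$$y(\varphi)=y(a)\cos b+R_1,\qquad R_1=\int_a^\varphi\sin(\varphi-s)\,q(s)\,ds,$$
$$y(0)=y(a)\cos a+R_0,\qquad R_0=\int_0^a\sin(s)\,q(s)\,ds.$$
Let $\kappa=(1-\cos b)/\cos a$. Since $\cos\varphi>1/2$, we have $0<1-\cos b\le\kappa<1$. With $\Phi(x)=\int_0^x\sin^2s\,ds$, completing the square and applying the Cauchy–Schwarz inequality give
$$\begin{aligned}y(0)\big(y(\varphi)-y(a)\big)&=y(0)(R_1+\kappa R_0)-\kappa y(0)^2\\&\le\frac{(R_1+\kappa R_0)^2}{4\kappa}\le\frac14\Big(\frac{\Phi(b)}\kappa+\kappa\Phi(a)\Big)\int_0^\varphi q^2 .\end{aligned}$$
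On $[0,\varphi]$ we have $\Phi(x)\le\frac23x(1-\cos x)$. To see this, compare derivatives, using $\frac13\sin^2x\le\frac23(1-\cos x)$ and $\frac23\sin^2x\le\frac23x\sin x$. Hence
$$\Phi(b)/\kappa+\kappa\Phi(a)\le\tfrac23(b+a)=\tfrac23\varphi,$$
which proves (16).

The minimum in (16) equals $yy_e-\sin\varphi\,|yy_o|$. Integrating in $t$ gives
$$\langle y,y^\delta\rangle\ge\langle y,y_e\rangle-\sin\varphi\int|yy_o|-\frac{\varphi^2}3\|q\|^2 . \tag{17}$$

*Step 2: averaging over the phase.* Put $Z=y-\mathrm iy_o=|Z|e^{\mathrm i\theta}$ and $p=Z'-\mathrm iZ$. We show that
$$\int|yy_o|\le\frac1\pi\Big(\|y\|^2+\|y_o\|^2+\frac{23}{16}\|p\|^2\Big). \tag{18}$$
Let $f_{j,l}=|Z|^je^{\mathrm il\theta}$, with value zero where $Z=0$. For $j=1,2$, this is a locally Lipschitz function of $Z$, so it is locally absolutely continuous in $t$. The zeros of $Z$ are isolated, because $Z$ is entire. Away from them, $pe^{-\mathrm i\theta}=|Z|'+\mathrm i|Z|(\theta'-1)$, and differentiation gives
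$$f_{j,l}'-\mathrm ilf_{j,l}=\frac{j+l}2f_{j-1,l-1}\,p+\frac{j-l}2f_{j-1,l+1}\,\bar p . \tag{19}$$

Take $j=1$ and $l\ge2$. The right side of (19) has modulus at most $l|p|$. So $f_{1,l}\in\mathcal H^1$ and $\|(\nu-l)\hat f_{1,l}\|\le l\|p\|$. The transforms of $p$ and $\bar p$ vanish outside $[-1,1]$, and $|\nu-l|\ge l-1$ on that interval. By Parseval's identity,
$$\Big|\int f_{1,l}\,p\Big|\le\frac l{l-1}\|p\|^2,\qquad\Big|\int f_{1,l}\,\bar p\Big|\le\frac l{l-1}\|p\|^2 .$$

Next take $j=2$ and $l\ge4$. Both $f_{2,l}$ and its derivative are integrable, so the derivative has integral zero. Integrating (19) gives
$$\Big|\int f_{2,l}\Big|\le\Big(\frac{l+2}{2l}\cdot\frac{l-1}{l-2}+\frac{l-2}{2l}\cdot\frac{l+1}l\Big)\|p\|^2\le\frac{23}{16}\|p\|^2 .$$
For the last inequality, the bracket is a convex combination of a number at most $3/2$, with weight at most $3/4$, and a number at most $5/4$.

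The Fourier series of $|\sin2\theta|$ gives
$$|yy_o|=\tfrac12|Z|^2|\sin2\theta|=\frac1\pi\Big(|Z|^2-\sum_{k\ge1}\frac2{4k^2-1}\operatorname{Re}f_{2,4k}\Big).$$
Since $\sum_{k\ge1}2/(4k^2-1)=1$, termwise integration proves (18).

*Step 3: comparison of the Fourier multipliers.* For $0<a\le\varphi$ and $0\le\nu\le1$, we have
$$\nu^2\le\frac{\sin^2(\nu a)}{\sin^2a}\le\nu^2(2-\nu^2). \tag{20}$$
Indeed, put $x=1-\nu^2$. Euler's product for the sine gives
$$\Big(\frac{\sin\nu a}{\nu\sin a}\Big)^2=\prod_{k\ge1}\Big(1+\frac{a^2x}{k^2\pi^2-a^2}\Big)^2.$$
The right side is increasing and convex in $x\in[0,1]$. It equals $1$ at $x=0$ and $(a/\sin a)^2<2$ at $x=1$. It therefore lies between $1$ and $1+x$, which is (20).

Applying (20) with $a=\varphi/2$ and with $a=\varphi$, we obtain
$$\cos\nu\varphi-\cos\varphi\ge(1-\cos\varphi)\,x^2,\qquad1-\sigma^2\ge x^2,\qquad0\le\sigma-\nu\le\nu x/2 .$$
The first two inequalities extend to $[-1,1]$ by evenness, and they imply
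$$\langle y,y_e\rangle-\frac{\cos\varphi}2\big(\|y\|^2+\|y_o\|^2\big)\ge\Big(1-\frac{\cos\varphi}2\Big)\|q\|^2 . \tag{21}$$

Next, $\hat p=\mathrm i(\nu-1)(1+\sigma)\hat y$, and $|\hat y|$ is even because $y$ is real. Put $e=\sigma-\nu$. For $0\le\nu\le1$, the even part of $(1-\nu)^2(1+\sigma)^2$ is
$$(1-\nu\sigma)^2+(\sigma-\nu)^2=x^2-e\big[2\nu x-e(1+\nu^2)\big]\le x^2 .$$
Hence $\|p\|\le\|q\|$.

Finally, combine (17), (18) and (21), and use $(\sin\varphi)/\pi=(\cos\varphi)/2$. This gives
$$\langle y,y^\delta\rangle\ge\Big(1-\frac{39}{32}\cos\varphi-\frac{\varphi^2}3\Big)\|q\|^2 .$$
Since $\cos\varphi<0.538$ and $\varphi<1.005$, the coefficient exceeds $0.007>1/150$. $\square$

### Proof of Lemma 4.1

A direct computation gives $I-WU=\mathbf 1\mathbf e_1^{\mathsf T}$. Since $c_k^{\mathsf T}\mathbf 1=0$, it follows that $c_k^{\mathsf T}WU=c_k^{\mathsf T}$ and $UL_k=\bar L_kU$. Multiplying (5) by $U\otimes I$ gives (6). The blocks of $z$ are $x_1-x_{i+1}$, so $z\to0$ is equivalent to consensus.

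Finally, $UL=ECU$ and $\ker U=\operatorname{span}\mathbf 1$. Thus $EC$ represents the map induced by $L$ on $\mathbb R^N/\operatorname{span}\mathbf 1$. By Remark 2.2, its eigenvalues have positive real parts. $\square$
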